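# A Short Proof of the Convergence of Ergodic Sensitivities for Euler Approximations of Nondegenerate Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kushner and Yang showed that the invariant measure of a stable diffusion is differentiable in a drift parameter, and that the derivative is the setwise limit of the derivatives for the Euler approximations. We give a short proof under their conditions. The coefficients are continuous, and the diffusion matrix is bounded and uniformly elliptic. The drift has linear growth and a bounded parameter derivative, and Liapunov conditions hold for the diffusion and the approximation. One identity on a fixed time interval gives differentiability in the variation norm, uniformly for small step sizes. Convergence of the derivatives then follows from convergence of the measures themselves. The necessary estimates come from a reflection coupling and a convex function with prescribed corners. No imbedded chains or regularity theory are used. An auxiliary assertion of Kushner and Yang, on setwise convergence for their imbedded chains, is shown to be false.

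**Key words:** sensitivity analysis, derivatives of invariant measures, likelihood ratio method, Euler approximation, coupling.

## 1. Introduction

When a long run average cost is optimized by simulation, the derivative being estimated belongs to the simulated model. It must be shown to be close to the derivative for the original system. Consider the diffusion

$$dx=b(x,\alpha)dt+\sigma(x)dw,\qquad x\in R^r,\tag{1.1}$$

with a real parameter $\alpha$, and its Euler approximation

$$X^\Delta_{n+1}=X^\Delta_n+\Delta b(X^\Delta_n,\alpha)+\sigma(X^\Delta_n)[w(n\Delta+\Delta)-w(n\Delta)].\tag{1.2}$$

Denote their invariant measures by $\mu^0(\alpha)$ and $\mu^\Delta(\alpha)$. The main result of Kushner and Yang [1, Theorems 4.2, 4.3, 7.2–7.4] holds under the nondegeneracy, stability and differentiability conditions listed in Section 2. It says that the derivatives $\mu^0_\alpha$ and (for small $\Delta$) $\mu^\Delta_\alpha$ at a given point $\alpha_0$ exist, and that for every bounded Borel $f$,

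$$\langle\mu^0_\alpha,f\rangle=\lim_{\Delta\to0}\langle\mu^\Delta_\alpha,f\rangle=\lim_{\substack{\Delta\to0\\ t\to\infty}}\int\mu^\Delta(dx,\alpha_0)\,\frac{d}{d\alpha}E^\alpha_xf\big(X^\Delta_{\lfloor t/\Delta\rfloor}\big)\Big|_{\alpha_0}.\tag{1.3}$$

The last limit can be taken in any manner. Note that $b$ and $\sigma$ are only continuous in $x$, and that $f$ can be the indicator of any Borel set.

Reference [1] works with Markov chains imbedded at the return times to a compact set. It inverts their transition operators, changes measure on random intervals, and transfers the results back by a ratio formula. This is done once for (1.1) and again for (1.2). The limit $\Delta\to0$ is then taken in the formulas for the derivatives.

We treat the diffusion as the case $\Delta=0$ and prove that the differentiability is *uniform in* $\Delta$. The limits in $\alpha$ and $\Delta$ can then be interchanged, so no derivative formula has to be passed to the limit. Apart from textbook probability, including Girsanov's theorem, the only result quoted in the proof is the weak convergence of (1.2) to (1.1) on finite intervals. We also get differentiability in the variation norm and an exponential rate in $t$.

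Theorem 7.3 of [1] contains a further clause about the imbedded chains themselves. That clause is false, as Section 6 shows, and we make no other claim about those chains. The formula (4.12) of [1], which is written in terms of them, is replaced here by (4.3).

The perturbation identity that we use is standard; see Hairer and Majda [2], and Glynn and Olvera-Cravioto [3] for likelihood ratio estimators. Reference [4] studies differentiability for the diffusion by analytic methods. The closest later work on discretization is that of Plecháč, Stoltz and Wang [5]. They obtain error rates for smooth data on a torus, with a minorization uniform in the step size stated as an assumption. We know of no proof of (1.3) under the present conditions other than [1].

Several other ideas are borrowed. The contraction argument in Theorem 3.1 is that of Hairer and Mattingly [6]. Reflection coupling is due to Lindvall and Rogers [7], and was applied to irregular coefficients by Priola and Wang [8]. Discrete versions for Euler schemes with constant $\sigma$ appear in [9] and [10], and the latter also passes from the chain to the diffusion. Here we reflect in continuous time within the Euler steps, which handles a continuous $\sigma$ with little calculation. Lemma 5.2 is a version of a result of Zhang [11], who derived it from Krylov's estimate [12]. We prove it directly, combining Krylov's idea of a convex test function with the finite dimensional construction in [13].

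Section 2 contains the assumptions and a stability estimate. Section 3 shows that the processes forget their initial conditions at a rate independent of $\Delta$. The uniform differentiability is proved in Section 4, and (1.3) in Section 5.

## 2. Assumptions and Stability

The parameter ranges over a compact interval $A_0$ with $\alpha_0$ in its interior. The matrix $\sigma$ is $r\times r$, a prime denotes transpose, and $a=\sigma\sigma'$. The letters $C,c$ denote positive constants which may change from line to line. They may depend on a radius that has been fixed, but not on $\alpha$, $\Delta$ or $t$.

**A2.1.** *The functions $b$ and $\sigma$ are continuous, $\sigma$ is bounded, $a\ge\varepsilon_0I$ with $\varepsilon_0>0$, and $|b(x,\alpha)|\le C(1+|x|)$.*

**A2.2.** *For each $\alpha\in A_0$ and each initial point, (1.1) has a weak solution which is unique in law.*

**A2.3.** *There is a $C^2$ function $V\ge0$ with bounded Hessian and $V(x)\to\infty$ as $|x|\to\infty$, with the following property. For some $\varepsilon_1>0$ and $\kappa<1$, all large $|x|$ and all $\alpha\in A_0$, the function $g=-V_x'b$ satisfies*
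$$g\ge\varepsilon_1,\qquad |V_x|^2\le Cg,\qquad|\operatorname{trace}V_{xx}a|\le2\kappa g.$$

**A2.4.** *Uniformly in $\alpha\in A_0$, $g\to\infty$ as $|x|\to\infty$, and $|b|^2\le Cg$ for large $|x|$.*

**A2.5.** *As $h\to0$, $[b(x,\alpha_0+h)-b(x,\alpha_0)]/h$ converges boundedly, and uniformly on compact sets, to a bounded continuous function $b_\alpha(x)$.*

**Remark on the assumptions.** These are the conditions of [1], with the same labels, except that our (A2.4) is (A6.1) there. The condition called (A2.4) in [1] is not used.

For $0<\Delta\le1$, the *grid times* are the multiples of $\Delta$, and $[t]$ is the last grid time not exceeding $t$. For $\Delta=0$, every $t\ge 0$ is a grid time and $[t]=t$. Both (1.1) and (1.2) are contained in

$$dx^\Delta(t)=b(x^\Delta([t]),\alpha)dt+\sigma(x^\Delta([t]))dw.\tag{2.1}$$

For grid times $t$, let $P_t$ be the transition kernel, with $\Delta$ and $\alpha$ suppressed. We write $\|\nu\|$ for the total variation of a measure, $\|\nu\|_F=\int F\,d|\nu|$ for a weight $F$, and $|A|$ for Lebesgue measure. The set $B_R$ is the closed ball of radius $R$ about $0$.

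Under (A2.1) and (A2.2), for fixed $\alpha$ and as $\Delta\to0$, the classical diffusion approximation theorem [14, Section 7.4] gives

$$x^\Delta(0)\Rightarrow x^0(0)\quad\text{implies}\quad x^\Delta([\cdot])\Rightarrow x^0(\cdot)\ \text{ in the Skorohod topology.}\tag{2.2}$$

Also, for $x\in B_R$ and $0<s\le1$, the normal density $p$ with mean $sb(x,\alpha)$ and covariance $sa(x)$ satisfies

$$C^{-1}s^{-r/2}e^{-C|z|^2/s}\le p(z)\le Cs^{-r/2}e^{-|z|^2/(Cs)}.\tag{2.3}$$

The step size $\Delta=0$ is always called *admissible*. When (A2.4) is assumed, so is each $\Delta\in(0,\Delta_0]$, where $\Delta_0\le1$ is chosen in the next proof.

**Lemma 2.1.** *Assume (A2.1)–(A2.3). There are $\rho,\lambda,K>0$ such that $W=e^{\rho V/2}$ satisfies*

$$P_tW^2\le e^{-2\lambda t}W^2+K^2,\qquad P_tW\le e^{-\lambda t}W+K\tag{2.4}$$

*for all $\alpha\in A_0$, admissible $\Delta$ and grid times $t$.*

**Proof.** The second inequality follows from the first by Jensen's inequality. Put $U=e^{\rho V}$. The generator of (1.1) gives

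$$\mathcal LU=\rho U\big[-g+\tfrac12\operatorname{trace}V_{xx}a+\tfrac\rho2V_x'aV_x\big].$$

For small $\rho$ and large $|x|$, the bracket is at most $-(1-\kappa)\varepsilon_1/2$. Thus $\mathcal LU\le-cU+C$, and Itô's formula with Fatou's lemma settles the case $\Delta=0$.

For $\Delta>0$ and $X_0^\Delta=x$, Taylor's formula gives

$$V(X^\Delta_1)-V(x)\le-\Delta g+C\Delta^2|b|^2+V_x'\sigma w(\Delta)+C|w(\Delta)|^2.$$

Exponentiate, and separate the two random terms by Schwarz's inequality. For small $\rho$, the Gaussian integrals yield

$$P_\Delta U\le U\exp\big\{\rho\Delta\,[-g+C\Delta|b|^2+\rho V_x'aV_x+C]\big\}.$$

By (A2.3) and (A2.4), we can choose $\rho$ and $\Delta_0$ so that the bracket is at most $-1$ outside a fixed ball. It is bounded on that ball. Hence $P_\Delta U\le e^{-\rho\Delta}U+C\Delta$, and iteration gives (2.4). Q.E.D.

## 3. Ergodic Properties, Uniformly in the Step Size

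Two copies of the Euler process can be made to meet by reflecting the noise. The meeting usually occurs between grid times, when their frozen coefficients differ. But the remainders of that step are Gaussian, and they overlap by a fixed amount however little time is left.

**Lemma 3.1.** *Assume (A2.1) and (A2.2). For each $R$ there is $c>0$ such that*

$$\|P_t(x,\cdot)-P_t(y,\cdot)\|\le2-c$$

*for all $x,y\in B_R$, $\alpha\in A_0$, $\Delta\in[0,1]$ and grid times $t\ge4$.*

**Proof.** By a linear change of coordinates, we can suppose that $\sigma(0)=I$. First let $\Delta>0$, and put $T=\Delta\lceil1/\Delta\rceil\in[1,2]$. The left side is nonincreasing in $t$, so it is enough to treat $t=2T$.

*Step 1. Reaching a small ball.* This is the usual support estimate (cf. [15, Section I.8]). Fix $\delta\in(0,1)$ and start at $x\in B_R$. Put $z(t)=x^\Delta(t)-(1-t/T)x$ and $q=\delta^2-|z|^2$, and stop at time $T$ or when $q$ reaches zero. Until then the coefficients are bounded, and $q$ has quadratic variation rate at least $4\varepsilon_0|z|^2$. So the drift of $q^2$ is at least

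$$4\varepsilon_0(\delta^2-q)-Cq\ \ge\ -C_\delta\,q^2$$

for a suitable $C_\delta$. The stopped process $e^{C_\delta t}q^2$ is therefore a bounded submartingale. Since $q(0)=\delta^2$ and $0\le q\le\delta^2$,

$$P_T(x,B_\delta)\ge e^{-2C_\delta}.\tag{3.1}$$

*Step 2. Meeting.* Let $X,Y$ solve (2.1) from distinct points $x,y\in B_\delta$, driven by $w$ and $\int H\,dw$ respectively. Here $D=X-Y$, $e=D/|D|$, and $H=I-2ee'$ until the first time $\tau$ at which $D=0$. Afterwards $H=I$. On each step these equations have bounded coefficients which are smooth off the diagonal, so the pair is well defined. Since $H$ is orthogonal, $\int H\,dw$ is a Wiener process.

Let $\delta<\varepsilon\le1$. Let $\zeta$ be the smaller of $1$ and the first time that $|X|$ or $|Y|$ equals $\varepsilon$. Before $\tau\wedge\zeta$, the drift of $D$ is bounded and its noise coefficient is

$$\sigma(X([t]))-\sigma(Y([t]))H=2ee'+o(1),$$

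where $o(1)\to0$ uniformly as $\varepsilon\to0$. The Hessian of $|D|^{1/2}$ is $|D|^{-3/2}(\frac12I-\frac34ee')$. By Itô's formula, the process

$$\Phi(t)=|D|^{1/2}+|X|^2+|Y|^2+t$$

has drift at most

$$\big(-\tfrac12+o(1)\big)|D|^{-3/2}+C|D|^{-1/2}+C.$$

As $|D|\le2\varepsilon$, we can fix $\varepsilon$ so that this is negative. Localization and Fatou's lemma then give $E\Phi(\tau\wedge\zeta)\le\Phi(0)\le(2\delta)^{1/2}+2\delta^2$. On $\{\zeta\le\tau\}$ we have $\Phi(\zeta)\ge\varepsilon^2$. So we can fix $\delta$ such that $P\{\tau<\zeta\}\ge1/2$.

*Step 3. Finishing the step.* On $\{\tau<\zeta\}$, let $\tau+s\le T$ be the first grid time strictly after $\tau$. Given the past at $\tau$, the variables $X(\tau+s)$ and $Y(\tau+s)$ are Gaussian. By (2.3), both densities are at least

$$C^{-1}s^{-r/2}e^{-C|z-X(\tau)|^2/s},$$

and the integral of this function does not depend on $s$. Apply $P_{T-\tau-s}$ to this common part and take expectations. It follows that $P_T(x,\cdot)$ and $P_T(y,\cdot)$ dominate a common measure of mass $c$ whenever $x,y\in B_\delta$. By (3.1), two independent copies started in $B_R$ are both in $B_\delta$ at time $T$ with probability at least $e^{-4C_\delta}$. This proves the assertion at time $2T$.

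The case $\Delta=0$ follows from (2.2), since the variation norm is lower semicontinuous under weak convergence. Q.E.D.

**Theorem 3.1.** *Assume (A2.1)–(A2.3). For each $\alpha\in A_0$ and admissible $\Delta$ there is a unique invariant probability $\mu^\Delta(\alpha)$, and $\langle\mu^\Delta(\alpha),W^2\rangle\le K^2$. For every signed measure $\nu$ with $\nu(R^r)=0$ and every grid time $t$,*

$$\|\nu P_t\|_W\le Ce^{-ct}\|\nu\|_W.\tag{3.2}$$

**Proof.** Fix $t_1\ge4$ with $e^{-\lambda t_1}\le1/4$, and take a grid time $T\in[t_1,t_1+1]$. Let $c_0\le2$ be the constant of Lemma 3.1 for a ball containing $\{W\le16K\}$. Put $M=4K/c_0$, $\theta=1-c_0/4$ and $S=W(x)+W(y)$. Then

$$\begin{aligned}\|P_T(x,\cdot)-P_T(y,\cdot)\|_{M+W}&\le M\|P_T(x,\cdot)-P_T(y,\cdot)\|+S/4+2K\\&\le2M-2K+S/2\ \le\ \theta(2M+S).\end{aligned}$$

The middle inequality follows from Lemma 3.1 if $S\le16K$, and from $4K\le S/4$ otherwise. Integrating against $\nu^+(dx)\nu^-(dy)/\nu^+(R^r)$ gives $\|\nu P_T\|_{M+W}\le\theta\|\nu\|_{M+W}$. The two weighted norms are equivalent. Iteration, with (2.4) for the remaining time, proves (3.2).

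By the contraction principle, $P_T$ has a unique fixed point $\mu$ among the probabilities which integrate $W$. For each grid time $s$, $\mu P_s$ is also such a fixed point, so $\mu$ is invariant. By (3.2), $\|P_t(x,\cdot)-\mu\|\to0$ for every $x$, which gives uniqueness. Finally, (2.4) gives $\langle\mu,W^2\wedge n\rangle=\lim_tP_t(W^2\wedge n)(x)\le K^2$ for all $n$. Q.E.D.

## 4. The $\alpha$-Derivative of $\mu^\Delta(\alpha)$

In this section $x^\Delta(\cdot)$ and $P_t$ have the parameter $\alpha_0$, and $E_\nu$ indicates the initial law $\nu$. For $\alpha=\alpha_0+h$, put

$$u_h=\sigma^{-1}[b(\cdot,\alpha)-b(\cdot,\alpha_0)]/h,\qquad u=\sigma^{-1}b_\alpha.$$

By (A2.1) and (A2.5), $|u_h|$ and $|u|$ are bounded by a constant $\beta$ for small $h$. Define

$$dL_h=hL_h\,u_h(x^\Delta([t]))'dw,\quad L_h(0)=1,\qquad Z_h=\frac{L_h-1}h,\qquad Z(t)=\int_0^tu(x^\Delta([s]))'dw.$$

Girsanov's theorem and uniqueness in law give, for grid times $t$ and bounded Borel $f$,

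$$[E_x^{\alpha}f(x^\Delta(t))-P_tf(x)]/h=E_xZ_h(t)f(x^\Delta(t)).\tag{4.1}$$

**Lemma 4.1.** *Assume (A2.1)–(A2.3) and (A2.5). As $h\to0$, $E_\nu|Z_h(t)-Z(t)|^2\to0$, uniformly for admissible $\Delta$, bounded $t$ and bounded $\langle\nu,W\rangle$. Also $E_\nu Z(t)^2\le\beta^2t$.*

**Proof.** We have $E(L_h(s)-1)^2\le e^{h^2\beta^2s}-1$. The integrand of $Z_h-Z$ is $(L_h-1)u_h+(u_h-u)$, so the Itô isometry gives

$$E_\nu|Z_h(t)-Z(t)|^2\le2\beta^2t\,(e^{h^2\beta^2t}-1)+2\int_0^tE_\nu|u_h-u|^2(x^\Delta([s]))\,ds.$$

The laws in the integral form a tight family by (2.4), and $u_h\to u$ boundedly and uniformly on compact sets. The last assertion is the isometry for $Z$. Q.E.D.

Thus $\alpha\mapsto E_x^\alpha f(x^\Delta(t))$ is differentiable at $\alpha_0$, and we can define a signed measure $\eta^\Delta_t$ by

$$\langle\eta^\Delta_t,f\rangle=E_{\mu^\Delta(\alpha_0)}Z(t)f(x^\Delta(t))=\int\mu^\Delta(dx,\alpha_0)\frac d{d\alpha}E^\alpha_xf(x^\Delta(t))\Big|_{\alpha_0}.\tag{4.2}$$

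Denote the difference quotients by $\nu^\Delta_h=[\mu^\Delta(\alpha_0+h)-\mu^\Delta(\alpha_0)]/h$.

**Theorem 4.1.** *Assume (A2.1)–(A2.3) and (A2.5). For each admissible $\Delta$ there is a finite signed measure $\mu^\Delta_\alpha$ such that, for all grid times $t$,*

$$\|\mu^\Delta_\alpha-\eta^\Delta_t\|\le Ce^{-ct},\tag{4.3}$$

*and, with the supremum taken over the admissible $\Delta$,*

$$\lim_{h\to0}\ \sup_\Delta\|\nu^\Delta_h-\mu^\Delta_\alpha\|=0.\tag{4.4}$$

**Proof.** Drop the superscript $\Delta$ on the measures, let $h$ be small, and put $\alpha=\alpha_0+h$. Define $\eta_{h,t}$ by $\langle\eta_{h,t},f\rangle=E_{\mu(\alpha)}Z_h(t)f(x^\Delta(t))$. By (4.1) and the invariance of $\mu(\alpha)$ and $\mu(\alpha_0)$ under their own kernels,

$$\nu_h=\eta_{h,t}+\nu_hP_t.\tag{4.5}$$

Choose a grid time $T$, bounded independently of $\Delta$, at which the factor in (3.2) is at most $1/2$. Schwarz's inequality, Lemma 4.1, (2.4) and the moment bound in Theorem 3.1 give

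$$\|\eta_{h,T}\|_W\le E_{\mu(\alpha)}|Z_h(T)|W(x^\Delta(T))\le C.$$

The measure $\nu_h$ has total mass zero and finite $W$-norm. Hence (4.5) gives $\|\nu_h\|_W\le C+\frac12\|\nu_h\|_W$, so that $\|\nu_h\|_W\le2C$. In particular, $\|\mu(\alpha)-\mu(\alpha_0)\|\le C|h|$.

Now use (4.5) and (3.2) at an arbitrary grid time $t$. We get

$$\begin{aligned}\|\nu_h-\eta_t\|&\le\|\nu_hP_t\|+\|\eta_{h,t}-\eta_t\|\\&\le Ce^{-ct}+E_{\mu(\alpha)}|Z_h(t)-Z(t)|+C|h|\beta\sqrt t.\end{aligned}\tag{4.6}$$

The last two terms tend to zero with $h$, uniformly in $\Delta$ and in bounded $t$. Given $s>0$, take a grid time $t\in[s,s+1]$ to obtain

$$\limsup_{h_1,h_2\to0}\ \sup_\Delta\|\nu_{h_1}-\nu_{h_2}\|\le2Ce^{-cs}.$$

Since $s$ is arbitrary, the quotients are uniformly Cauchy, which proves (4.4). Letting $h\to0$ in (4.6) gives (4.3). Q.E.D.

## 5. Convergence of the Derivatives

In view of (4.4), it remains to show that $\mu^\Delta(\alpha)\to\mu^0(\alpha)$ setwise for each fixed $\alpha$. For this we must know that the chain spends little time in sets of small volume. We use a Lipschitz convex function. Each visit near one of its corners raises its expected value, while the total rise is bounded. Write $\partial\phi(x)$ for the set of subgradients of a convex function $\phi$ at $x$.

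**Lemma 5.1.** *Given distinct points $x_1,\dots,x_k\in R^r$, there is a convex $\phi$ with Lipschitz constant at most $1$ such that $|\partial\phi(x_i)|\ge|B_1|/k$ for each $i$.*

**Proof.** For $v\in R^k$, put

$$\psi_v(p)=\max_i(p'x_i-v_i),\qquad J(v)=\frac1{|B_1|}\int_{B_1}\psi_v(p)\,dp+\frac1k\sum_iv_i.$$

Adding the same constant to all $v_i$ does not change $J$. When $\min_iv_i=0$, we have $J(v)\ge k^{-1}\sum_iv_i-\max_i|x_i|$. So $J$ has a minimizer $v$.

Let $Q_i$ be the set of $p\in B_1$ at which the index $i$ attains the maximum. Ties have measure zero, so $0=\partial J/\partial v_i=1/k-|Q_i|/|B_1|$.

Define $\phi(x)=\max_{p\in B_1}[p'x-\psi_v(p)]$. Then $\phi(x_i)\le v_i$, while $\phi(y)\ge v_i+p'(y-x_i)$ for all $y$ and all $p\in Q_i$. Thus $Q_i\subset\partial\phi(x_i)$. Q.E.D.

**Lemma 5.2.** *Assume (A2.1) and (A2.2), and fix $\alpha$. Let $\Delta\to0$ along a sequence with $x^\Delta(0)\Rightarrow x^0(0)$, and put $N=\lceil1/\Delta\rceil$. Then, for every Borel set $A$,*

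$$m^\Delta(A)\equiv\frac1N\sum_{n=1}^NP\{X^\Delta_n\in A\}\ \longrightarrow\ m(A)\equiv\int_0^1P\{x^0(t)\in A\}\,dt.$$

**Proof.** Fix $R$, and write $\ell=\sqrt\Delta$ and $X_n=X^\Delta_n$. Define

$$\tau=N\wedge\min\{n:|X_n|>R\},\qquad\pi(A)=\frac1NE\sum_{n<\tau}I_A(X_n).$$

*Step 1. Unions of small balls.* Let $\mathcal U$ be the union of the closed balls of radius $\ell$ about distinct points $x_1,\dots,x_k$, and take $\phi$ from Lemma 5.1. For $x\in B_R$ choose $q\in\partial\phi(x)$, and put $\gamma(y)=\phi(y)-\phi(x)-q'(y-x)\ge0$. Then

$$P_\Delta\phi(x)-\phi(x)=P_\Delta\gamma(x)+\Delta q'b(x,\alpha).$$

Suppose that $|x-x_i|\le\ell$. Because of its volume, $\partial\phi(x_i)$ contains a point $p$ with $|p-q|\ge k^{-1/r}/2$. Also $\gamma(y)\ge(p-q)'(y-x_i)$ for all $y$. Hence $\gamma\ge\ell|p-q|$ on the ball of radius $\ell$ about $x+3\ell(p-q)/|p-q|$. By (2.3), this ball has $P_\Delta(x,\cdot)$-probability at least $c$. Consequently

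$$P_\Delta\phi-\phi\ge c\,\ell k^{-1/r}I_{\mathcal U}-C\Delta\qquad\text{on }B_R.$$

Sum this inequality along the chain up to $\tau$. The coefficients are bounded before $\tau$ and $N\Delta\le2$, so

$$c\,\ell k^{-1/r}N\pi(\mathcal U)\le CN\Delta+E|X_\tau-X_0|\le C.$$

Since $N\ge\ell^{-2}$, we obtain

$$\pi(\mathcal U)\le C(k\ell^r)^{1/r}.\tag{5.1}$$

*Step 2. General sets.* For $\varepsilon>0$, let $F=\{x\in B_R:P_\Delta(x,A)>\varepsilon\}$. Choose a maximal set of points $x_1,\dots,x_k\in F$ whose mutual distances exceed $\ell$. Then $F\subset\mathcal U$.

The balls of radius $\ell/2$ about the $x_i$ are disjoint. Comparing a sum with an integral in (2.3), we see that the densities of the $P_\Delta(x_i,\cdot)$ add up to at most $C\ell^{-r}$. Integration over $A$ gives $k\varepsilon\le C\ell^{-r}|A|$. By (5.1), $\pi(F)\le C(|A|/\varepsilon)^{1/r}$. Therefore

$$m^\Delta(A)=\frac1N\sum_{n<N}EP_\Delta(X_n,A)\le P\{\tau<N\}+\varepsilon+C(|A|/\varepsilon)^{1/r}.\tag{5.2}$$

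*Step 3. The limit.* By (2.2), $m^\Delta\Rightarrow m$, and $P\{\tau<N\}\to0$ as $R\to\infty$, uniformly along the sequence. So (5.2) shows that $\sup_\Delta m^\Delta(A)\to0$ as $|A|\to0$.

Every Borel set $A$ contains a closed set $F$ with $|A\setminus F|$ as small as we wish. Weak convergence gives $\limsup m^\Delta(F)\le m(F)\le m(A)$. Hence $\limsup m^\Delta(A)\le m(A)$. The same inequality for the complement of $A$ finishes the proof. Q.E.D.

**Corollary.** *Assume (A2.1)–(A2.3) and (A2.5). For admissible $\Delta$, the measures $\mu^\Delta(\alpha)$ and $\mu^\Delta_\alpha$ are absolutely continuous with respect to Lebesgue measure.*

**Proof.** For $\Delta>0$, the transition kernel has a density, and hence so does $\mu^\Delta(\alpha)$. For $\Delta=0$, apply the lemma with the initial law $\mu^0(\alpha)$ throughout. Then $m=\mu^0(\alpha)$, and each $m^\Delta$ vanishes on null sets. The assertion for the derivatives follows from (4.4). Q.E.D.

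**Theorem 5.1 (the convergence theorem).** *Assume (A2.1)–(A2.5). Then $\mu^\Delta_\alpha\to\mu^0_\alpha$ setwise as $\Delta\to0$. Moreover, (1.3) holds for every bounded Borel $f$, with $\Delta\to0$ and $t\to\infty$ in any manner.*

**Proof.** Fix $\alpha$. By Theorem 3.1, the family $\{\mu^\Delta(\alpha)\}$ is tight. Applying (2.2) to the stationary chains shows that any weak limit as $\Delta\to0$ is invariant for (1.1). Thus $\mu^\Delta(\alpha)\Rightarrow\mu^0(\alpha)$.

For the stationary chains, $m^\Delta=\mu^\Delta(\alpha)$ and $m=\mu^0(\alpha)$. So the convergence is setwise by Lemma 5.2. It extends to bounded Borel $f$ by uniform approximation with simple functions.

It follows that $\langle\nu^\Delta_h,f\rangle\to\langle\nu^0_h,f\rangle$ for each fixed $h$. Hence

$$\limsup_{\Delta\to0}|\langle\mu^\Delta_\alpha-\mu^0_\alpha,f\rangle|\le2\sup|f|\ \sup_\Delta\|\nu^\Delta_h-\mu^\Delta_\alpha\|,$$

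and the right side tends to zero with $h$ by (4.4). The second equality in (1.3) follows from (4.2) and (4.3), since the constants in (4.3) do not depend on $\Delta$. Q.E.D.

The pathwise result [1, Theorem 7.5] also follows.

**Corollary.** *Assume (A2.1)–(A2.5). Let $\alpha=\alpha_0$ and $0<\Delta\le\Delta_0$, and fix a grid time $t$ and a bounded Borel $f$. From any initial point, with probability one as $N\to\infty$,*

$$\frac1N\sum_{n<N}[Z(n\Delta+t)-Z(n\Delta)]\,f(x^\Delta(n\Delta+t))\to\langle\eta^\Delta_t,f\rangle.$$

**Proof.** The summand is a fixed function of $X^\Delta_n,\dots,X^\Delta_{n+t/\Delta}$. It is integrable for the stationary chain, which is ergodic because its invariant measure is unique. So Birkhoff's theorem applies to that chain. The event of convergence is shift invariant and $\|P_s(x,\cdot)-\mu^\Delta(\alpha_0)\|\to0$ as $s\to\infty$. Hence the event has probability one from every $x$. Q.E.D.

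## 6. Remarks on the Imbedded Chains

The imbedded chain of [1] records the state at each return to a compact set $G$ after an exit from the interior of a larger set $G_1$. Let $\tilde\mu^\Delta(\alpha)$ denote its invariant measure. Theorem 7.3 of [1] includes the assertion that the $\alpha$-derivatives of these measures also converge setwise. This fails even for a linear system.

Take $r=1$, $b=\alpha-x$, $\sigma=1$, $V=x^2$ and $\alpha_0=0$, so that all the assumptions hold. Let $G=[-l,l]$ and $G_1=[-l_1,l_1]$, with $0<l<l_1$. The Euler chain almost surely never lands on $l$. Hence $\tilde\mu^\Delta(\{l\},\alpha)=0$ for all $\alpha$ and $\Delta>0$, and its derivative is zero.

For the diffusion, the imbedded chain has the two states $\pm l$. Its transition probabilities are determined by the scale density $e^{x^2-2\alpha x}$, and they give

$$\frac{\tilde\mu^0(\{l\},\alpha)}{\tilde\mu^0(\{-l\},\alpha)}=\frac{\int_l^{l_1}e^{x^2+2\alpha x}dx}{\int_l^{l_1}e^{x^2-2\alpha x}dx}.$$

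The right side has a strictly positive derivative at $0$. So does $\tilde\mu^0(\{l\},\alpha)$, and the derivatives do not converge on the set $\{l\}$. By Theorem 5.1, the conclusions about the ergodic cost are unaffected.

The equicontinuity of the imbedded kernels is obtained in [1, Lemma 4.1] from a Gaussian bound on the characteristic function of the driftless diffusion. Such a bound would make the transition density smooth. In one dimension that density is a positive $C^1$ function divided by $\sigma^2$ [16, Section 4.11], so the bound is not available for a merely continuous $\sigma$. For this reason, Lemmas 3.1 and 5.2 use only the Gaussian densities within a single Euler step.
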